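\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\users}{\mathcal{U}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\vc}{vc}

\title{The Cost of Near-Optimal QoS in Edge Service Placement with Priority Classes: A Trichotomy under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge intelligence services come in several implementations that trade accuracy against delay. The PIES problem of Hudson, Khamfroush, and Lucani asks which implementations to store on edge clouds in order to maximize total Quality-of-Service~(QoS). Its objective is submodular, which gives the approximation ratio $1-1/e$. We determine how far this ratio can be improved when users belong to a fixed set of priority classes that receive unequal shares of bandwidth and computation. The QoS function and the constraints are unchanged, and the original problem is the case of one class. The ratio $1-\eps$ is always attainable, but its cost depends sharply on the number of classes. Assume the Exponential Time Hypothesis~(ETH), and let $n$ be the input size. With any two classes, the best possible running time is $2^{\Theta(\log^2(1/\eps))}n^{O(1)}$. With any three or more, it is $2^{1/\eps}n^{O(1)}$, up to factors polylogarithmic in $1/\eps$ in the exponent. Both lower bounds hold for one edge cloud and one service. The first uses unequal storage costs, and the second needs only unit costs. Neither applies to a single class, where our algorithm is polynomial in $n$ and $1/\eps$.
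\end{abstract}

\section{Introduction}
\label{sec:intro}
Mobile edge computing runs services on small servers, called edge clouds, near the devices that use them. A deep learning service usually has many implementations, some fast and some accurate, and an edge cloud can store only a few. Hudson, Khamfroush, and Lucani~\cite{pies} formalized the choice as the \emph{Placement of Intelligent Edge Services}~(PIES) problem. Each user states an accuracy threshold and a delay threshold, and its Quality-of-Service~(QoS) falls linearly as either is missed. Total QoS is monotone and submodular in the set of stored implementations, which leads to the approximation ratio $1-1/e$.

PIES divides the resources of an edge cloud evenly among its users. Suppose instead that the operator offers priority, for instance by giving a premium user twice the share of a standard user. The QoS function, the constraints, and submodularity all survive, so the ratio $1-1/e$ is unaffected. We show that this change nevertheless decides the cost of improving the ratio to $1-\eps$.

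Throughout, the set of priority classes is arbitrary but fixed, and $n$ is the input size. Our contributions are the following.
\begin{itemize}
\item With \emph{three or more classes}, placement is strongly NP-hard. Under the Exponential Time Hypothesis~(ETH), there is a constant $C$ such that the ratio $1-\eps$ cannot be reached in time $2^{\eps^{-1}/\log^{C}(1/\eps)}n^{O(1)}$. This holds for one edge cloud, one service, and unit storage costs (Theorem~\ref{thm:three}).
\item With \emph{two classes}, ETH rules out time $2^{o(\log^2(n/\eps))}$, and hence a fully polynomial approximation scheme. This holds for one edge cloud and one service, with unequal storage costs (Theorem~\ref{thm:two}).
\item We reach the ratio $1-\eps$ in time $2^{O(\eps^{-1}\log(1/\eps))}n^{O(1)}$ for any fixed set of classes, and in time $2^{O(\log^2(1/\eps))}n^{O(1)}$ for two (Theorem~\ref{thm:alg}). Thus the exponent is optimal up to polylogarithmic factors for three or more classes and up to a constant factor for two. As a by-product, the time is polynomial for one class.
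\end{itemize}

One geometric picture explains the three regimes. The stored implementations of a service form a staircase in the delay--accuracy plane. Users couple distant parts of this staircase along chords, and each class contributes chords of one slope. Chords of one slope do not cross. Chords of two slopes form a graph of logarithmic treewidth. Chords of three slopes can simulate any graph.

\section{Related Works}
\label{sec:related}
\textbf{Service Placement.}
Hudson et al.\ in~\cite{pies} introduce PIES, prove submodularity, and give a reduction from \textsc{Knapsack}. Since \textsc{Knapsack} has a fully polynomial approximation scheme, such a reduction does not exclude one for PIES. They derive the ratio $1-1/e$ by treating storage as a matroid constraint. With unequal costs it is not one (take costs $2,1,1$ and capacity $2$), but the ratio follows from Sviridenko's algorithm for a knapsack constraint~\cite{sviridenko}, with or without priorities. Recent work on model placement still uses this submodular formulation~\cite{zhang}. Pasteris et al.\ in~\cite{pasteris} prove NP-hardness and give a constant ratio for placement across heterogeneous nodes. Hosseinzadeh et al.\ in~\cite{hosseinzadeh} let users weight accuracy and delay differently, but they take the placement as given and leave request priorities to future work.

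\textbf{Geometric Subset Selection.}
The QoS loss in PIES is an $\ell_1$ analogue of the one-sided distance in the IGD$^+$ indicator~\cite{igd}. Several problems of choosing representative points are polynomial with two criteria~\cite{dupin,zeighami}, and hardness typically appears with a third~\cite{emmerich}. Cohen-Addad et al.\ in~\cite{clustering} obtain nearly tight bounds on the dependence on $\eps$ for Euclidean clustering in fixed dimension.

\textbf{Proof Techniques.}
We follow Marx~\cite{marx} in using grid constraint problems and short PCPs to bound approximation schemes. Our three-class reduction is inspired by the fact that every graph has a three-page book embedding after each edge is subdivided logarithmically many times; see~\cite{dujmovic}. The closest precedent for our two-class result is the $n^{\Theta(\log n)}$ bound of Kisfaludi-Bak~\cite{kb} for independent sets in noisy hyperbolic disk graphs, whose upper bound also rests on the treewidth of shallow planar graphs.

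The present work keeps two criteria and varies only the number of classes. The main difficulty is that its graphs must be drawn on a monotone staircase with straight chords of prescribed slopes. We know of no earlier lower bound of this kind for placement with multiple implementations.

\section{System Model}
\label{sec:model}
\subsection{System Architecture Definition}
We use the model of~\cite{pies} and change only its sharing rule. Time is measured in units of its parameter $\delta_{\max}$, and all input numbers are rational.

\textbf{Edge Clouds.}
Edge cloud $e$ covers a set $\users_e$ of users, and these sets are disjoint. It has communication capacity $K_e$, computation capacity $W_e$, and storage capacity $R_e$.

\textbf{User Requests.}
User $u$ requests one service, with accuracy threshold $\alpha_u\in[0,1]$ and delay threshold $\delta_u\in[0,1]$.

\textbf{Service Models.}
An implementation $m$ of a service is called a \emph{model}. It has accuracy $A_m\in[0,1]$ and communication, computation, and storage costs $k_m$, $w_m$, and $r_m$.

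\textbf{Priority Classes.}
Fix positive rationals $\lambda_1<\dots<\lambda_c=1$ and call this set $\Lambda$. A user $u$ of class $j$ has $\lambda_u=\lambda_j$ and receives shares of $K_e$ and $W_e$ proportional to $1/\lambda_u$. Its delay on model $m$ is therefore $\lambda_uD_m$, where
\[
D_m=\Big(\frac{k_m}{K_e}+\frac{w_m}{W_e}\Big)\sum_{v\in\users_e}\frac1{\lambda_v}.
\]
For $c=1$ this is the delay of~\cite{pies}. We fix a positive integer $\kappa$ for which every $\kappa\lambda_j$ is an integer. Constants in asymptotic notation may depend on $\Lambda$.

\subsection{Quality-of-Service~(QoS) Definition}
Write $t_+=\max\{t,0\}$ and $[N]=\{1,\dots,N\}$. A model $m$ of the service requested by $u$ provides
\[
Q(u,m)=\tfrac12\big[\hat a_u(A_m)+\hat d_u(D_m)\big],
\]
where
\begin{align*}
\hat a_u(A)&=1-(\alpha_u-A)_+,\\
\hat d_u(D)&=\max\{0,\,1-(\lambda_uD-\delta_u)_+\}.
\end{align*}

We identify model $m$ with the point $(D_m,A_m)$ and user $u$ with the point $(\beta_u,\alpha_u)$, where $\beta_u=\delta_u/\lambda_u$. The \emph{loss} of $u$ at a point is
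\[
\ell_u(D,A)=(\alpha_u-A)_++\lambda_u(D-\beta_u)_+ ,
\]
so that
\begin{equation}
Q(u,m)=\max\big\{\tfrac12\hat a_u(A_m),\;1-\tfrac12\ell_u(m)\big\}.
\label{eq:qos}
\end{equation}
For a set $S$ of points, $\ell_u(S)$ is the least loss at a point of $S$. A point \emph{dominates} another if its delay is no larger and its accuracy is no smaller. Its loss is then no larger either.

The \emph{height} for class $j$ is $h_j(D,A)=A-\lambda_jD$. Any two heights determine a point, since for $i<j$
\begin{equation}
D=\frac{h_i-h_j}{\lambda_j-\lambda_i},\qquad
A=\frac{\lambda_jh_i-\lambda_ih_j}{\lambda_j-\lambda_i}.
\label{eq:heights}
\end{equation}

\section{Problem Definition}
\label{sec:problem}
\subsection{Formulation}
Given a placement, it is optimal to serve each user by its best stored model~\cite[Theorem~2]{pies}. Let $Q_u(S)$ be the largest $Q(u,m)$ over the models $m\in S$ of the service requested by $u$, or $0$ if there are none. Edge clouds do not interact, so the problem \emph{$\Lambda$-PIES} asks, for each $e$, for a set $S$ of models that solves
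\[
\max\sum_{u\in\users_e}Q_u(S)\qquad\text{s.t.}\quad r(S):=\sum_{m\in S}r_m\le R_e .
\]
From now on we consider one edge cloud with $U$ users. An \emph{approximation scheme} is a deterministic algorithm that, given $\eps$, returns a feasible set of value at least $(1-\eps)\OPT$. We may take $1/\eps\ge2$ to be an integer.

The following lemma lets our reductions work with the \emph{total loss} $\loss(S)=\sum_u\ell_u(S)$.

\begin{lemma}
\label{lem:scale}
Let models and $U$ users be given as integer points of $[-Z,Z]^2$, with classes, storage costs, and a capacity that admits some model. All losses are multiples of $1/\kappa$. One can construct a $\Lambda$-PIES instance with one edge cloud, one service, and the same storage data, in which any $(1-\eps)$-approximate set has total loss within $8ZU\eps$ of the minimum.
\end{lemma}

\begin{proof}
The first claim follows from the choice of $\kappa$. Apply $t\mapsto\frac12+\frac{t}{4Z}$ to every coordinate. Then set $\delta_u=\lambda_u\beta_u$, $k_m=w_m=D_m/2$, and $K_e=W_e=\sum_v1/\lambda_v$. Every delay is below $1$, so $\hat d_u$ is never truncated at $0$. A nonempty set $S$ has value $U-\loss(S)/(8Z)$, with $\loss$ measured before rescaling, and $0<\OPT\le U$.
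\end{proof}

We use two published facts. Here $\vc(G)$ is the size of a smallest vertex cover of $G$.
\begin{itemize}
\item[(F1)] Under ETH, neither 3-SAT with $s$ clauses nor 3-coloring with $s$ vertices can be decided in time $2^{o(s)}$~\cite{ipz}.
\item[(F2)] There are constants $\eta,C_0>0$ and a polynomial-time map from 3-SAT formulas with $s$ clauses to pairs $(G,k)$, where $G=(V,E)$ and $|E|=O(s\log^{C_0}s)$, with the following property. Satisfiable formulas give $\vc(G)\le k$, and unsatisfiable ones give $\vc(G)\ge k+\eta|E|$. This is Dinur's quasi-linear PCP~\cite{dinur} followed by the linear-size reductions of~\cite{py}.
\end{itemize}

\subsection{Problem Complexity with Three Classes}

\begin{theorem}
\label{thm:three}
Let $|\Lambda|\ge3$. Then $\Lambda$-PIES is strongly NP-hard. Under ETH, there is an absolute constant $C$ such that no approximation scheme runs in time $2^{\eps^{-1}/\log^C(1/\eps)}n^{O(1)}$. Both statements hold for one edge cloud, one service, and unit storage costs.
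\end{theorem}

We will represent vertices by models and edges by users. A finite set of points is a \emph{chain} if it can be listed with both coordinates strictly increasing. Two points of a chain are \emph{tied} if they are consecutive, or if some $h_j$ is equal at the two points and strictly smaller at every point between them. A tie survives the deletion of other points.

\begin{lemma}
\label{lem:tie}
For two tied points of an integer chain, there is a user at an integer point whose loss on the chain is minimized at exactly these two points.
\end{lemma}

\begin{proof}
Let the points be $(D,A)$ and $(D',A')$, in this order. If they are consecutive, a user at $(D',A)$ has loss $0$ at both and positive loss elsewhere. Otherwise put a user $u$ of class $j$ at $(D,A')$. At the two points and between them, its loss is $h_j(u)-h_j(\cdot)$. Before the first point the loss is larger because accuracy is lower. After the second it is larger because delay is higher.
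\end{proof}

The next lemma shows that three slopes can realize one decreasing map and one increasing map at the same time.

\begin{lemma}
\label{lem:realize}
Let $F_0,F_1\subseteq[N]^2$ be the graphs of a strictly decreasing and a strictly increasing partial function, respectively. One can construct an integer chain with coordinates $O(N)$ that has points $X_x,Y_x$ for $x\in[N]$, points $M_{xy}$ for $(x,y)\in F_0$, and points $X'_{xy},Y'_{xy}$ for $(x,y)\in F_1$. Neighbors in each of the following sequences are tied:
\begin{align}
&X_1,\,X_2,\,\dots,\,X_N; \label{eq:spine}\\
&X_x,\,M_{xy},\,Y_y,\,X_y &&\text{for }(x,y)\in F_0; \label{eq:zero}\\
&X_x,\,Y'_{xy},\,X'_{xy},\,Y_y,\,X_y &&\text{for }(x,y)\in F_1. \label{eq:one}
\end{align}
\end{lemma}

\begin{proof}
Start with five base points:
\begin{gather*}
X=(0,0),\quad Y=(1,\lambda_2),\quad
M=\tfrac{\lambda_3-\lambda_2}{\lambda_3-\lambda_1}(1,\lambda_1),\\
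X'=Y-\tfrac{H}{\lambda_2-\lambda_1}(1,\lambda_1),\quad
Y'=\tfrac{H}{\lambda_3-\lambda_2}(1,\lambda_3).
\end{gather*}
For a large integer constant $H$, they form a chain in the order $X',X,M,Y,Y'$. Table~\ref{tab:heights} lists their heights.

\begin{table}
\centering
\caption{Heights of the base points. Arrows show how a height changes within the corresponding group, in chain order.}
\label{tab:heights}
\begin{tabular}{cccc}
\toprule
 & $h_1$ & $h_2$ & $h_3$\\
\midrule
$X'$ & $\lambda_2-\lambda_1\ \downarrow$ & $H\ \downarrow$ & not needed\\
$X$ & $0\ \downarrow$ & $0\ \downarrow$ & $0\ \downarrow$\\
$M$ & $0\ \uparrow$ & negative & $\lambda_2-\lambda_3\ \downarrow$\\
$Y$ & $\lambda_2-\lambda_1\ \uparrow$ & $0\ \uparrow$ & $\lambda_2-\lambda_3\ \uparrow$\\
$Y'$ & not needed & $H\ \uparrow$ & $0\ \uparrow$\\
\bottomrule
\end{tabular}
\end{table}

Let $\mathbf a$ and $\mathbf b$ be the positive multiples of $-(1,\lambda_1/2)$ and $(1,2\lambda_3)$ with $h_2(\mathbf a)=h_2(\mathbf b)=1$. Each of $h_1,h_2,h_3$ is positive on both vectors. Fix an integer $C_1\ge\max\{h_3(\mathbf a),\lambda_2h_1(\mathbf b)/\lambda_1\}$. For an integer constant $C_2$, put
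\[
X_x=C_2NX+x\mathbf a,\qquad Y_y=C_2NY+y\mathbf b .
\]
With $H_{xy}=C_2NH+C_1(x+y)$, define the other points by
\begin{align*}
h_1(M_{xy})&=h_1(X_x), & h_3(M_{xy})&=h_3(Y_y),\\
h_3(Y'_{xy})&=h_3(X_x), & h_2(Y'_{xy})&=H_{xy},\\
h_1(X'_{xy})&=h_1(Y_y), & h_2(X'_{xy})&=H_{xy}.
\end{align*}
Each of the five groups lies within distance $O(N)$ of $C_2N$ times its base point, and this bound does not depend on $C_2$. For large $C_2$, the groups therefore inherit every strict inequality between coordinates or heights of base points.

We next order each group. Increasing the index lowers both coordinates of $X_x$ and raises both coordinates of $Y_x$, and it raises all three heights of both. For the other groups, let $\Delta$ denote the change on passing to a pair with larger $x$, and apply~\eqref{eq:heights}.
\begin{itemize}
\item For $M$, the index $y$ decreases, so $\Delta h_1>0>\Delta h_3$. Both coordinates increase.
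\item For $Y'$, the index $y$ increases, so $\Delta h_2>\Delta h_3>0$. Both coordinates increase.
\item For $X'$, we have $\lambda_1\Delta h_2>\lambda_2\Delta h_1>0$. Both coordinates decrease.
\end{itemize}
Thus all the points form a chain, and the heights are strictly monotone as the arrows in Table~\ref{tab:heights} indicate.

Neighbors in~\eqref{eq:spine} are consecutive. The pairs in~\eqref{eq:zero} and~\eqref{eq:one} have six types. Types $XM$ and $X'Y$ have equal $h_1$, types $XY$ and $X'Y'$ have equal $h_2$, and types $MY$ and $XY'$ have equal $h_3$. In each case the table shows that this height decreases within the earlier group, increases within the later group, and is smaller on every group between them. Hence the pair is tied. Finally, all coordinates have a constant common denominator, which we clear.
\end{proof}

Two such maps are enough to route every edge of a graph.

\begin{lemma}
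\label{lem:route}
Given a graph $G=(V,E)$ without isolated vertices and with $|E|\ge2$, one can construct in polynomial time an integer $t$, an integer chain, and a graph $G'$ on that chain whose edges are ties, such that $\vc(G')=\vc(G)+t$. The size of $G'$ and all coordinates are $O(|E|\log|E|)$.
\end{lemma}

\begin{proof}
Order infinite binary words as follows. At the first position where two words differ, the word with $0$ is smaller exactly when the number of earlier zeros is even. This is the unimodal order of symbolic dynamics~\cite{mt}. It is a lexicographic order in which the order of the two letters depends on the preceding prefix. It is therefore total, and the words with a given prefix form an interval. Prepending $1$ preserves the order, and prepending $0$ reverses it.

Give the vertices and edges distinct binary codes $\langle\cdot\rangle$ of a common length $O(\log|E|)$. Choose codes that begin and end with $0$ and have no two adjacent ones. For an edge $f=vv'$, form the word
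\[
11\,\langle v\rangle\;0^{\pi}\;11\,\langle v'\rangle\;\langle f\rangle\;111\cdots,
\]
where $\pi\in\{0,1\}$ makes the number of zeros in $\langle v\rangle0^\pi$ odd. The \emph{words of $f$} are the suffixes of this word that start no later than the displayed block $11\langle v'\rangle$. The longest is the \emph{terminal} of $f$ at $v$, and the shortest is its terminal at $v'$.

All words of all edges are distinct, because the last zero of a word reveals both $\langle f\rangle$ and the starting position. Only terminals begin with $11$. The terminals at $v$ are thus exactly the words with prefix $11\langle v\rangle$, and they are consecutive in sorted order. Sort all the words, insert a dummy between any two consecutive terminals at the same vertex, and number the resulting list $1,\dots,N$. Then $N=O(|E|\log|E|)$.

For $b\in\{0,1\}$, put $(x,y)$ in $F_b$ if word $y$ is obtained by prepending $b$ to word $x$. Then $F_0$ is decreasing and $F_1$ is increasing, so Lemma~\ref{lem:realize} applies. Let $G'$ be the union of the following paths, and delete all unused points.
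\begin{itemize}
\item For each vertex $v$, take the part of~\eqref{eq:spine} through its terminals and the dummies between them.
\item For each edge $f$, concatenate the paths~\eqref{eq:zero} and~\eqref{eq:one} that lead from its shortest word to its longest. A prepended $0$ contributes three edges and a prepended $1$ contributes four, so the total length is odd.
\end{itemize}
These paths meet only at terminals.

To \emph{split} a vertex, replace it by a three-vertex path and distribute its edges between the two ends. This reverses vertex folding~\cite{ckj} and raises $\vc$ by exactly one. Indeed, an old cover extends by using both ends in place of the old vertex if it contained that vertex, and by adding the middle otherwise. Conversely, a new cover contains either at least two of the three vertices, which we replace by the old vertex, or only the middle, which we drop. Subdividing an edge twice is a special split. Hence $G'$ arises from $G$ by $t=(|V(G')|-|V|)/2$ splits.
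\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Given $(G,k)$, discard isolated vertices and apply Lemma~\ref{lem:route}. Make each vertex of $G'$ a model of unit cost, set the capacity to $k+t$, and create the user of Lemma~\ref{lem:tie} for each edge of $G'$. Both $Z$ and $U$ are $O(|E|\log|E|)$.

Let $\loss_0=\sum_u\min_m\ell_u(m)$. If $\vc(G)\le k$, some feasible set has total loss $\loss_0$. If $\vc(G)\ge k+g$, every feasible set leaves at least $g$ edges of $G'$ uncovered and so has total loss at least $\loss_0+g/\kappa$. By Lemma~\ref{lem:scale}, an approximation scheme separates these cases whenever $\eps<g/(8\kappa ZU)$.

All numerators and denominators in the instance are polynomially bounded, so $g=1$ gives strong NP-hardness. For the instances of~(F2), take $g=\eta|E|$. Then $1/\eps=\Theta(s\log^{C_0+2}s)$ suffices. A scheme with the stated running time and $C=C_0+3$ would decide 3-SAT in time $2^{O(s/\log s)}$, contrary to~(F1).
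\end{proof}

\subsection{Problem Complexity with Two Classes}

\begin{theorem}
\label{thm:two}
Let $|\Lambda|=2$. Under ETH, no approximation scheme for $\Lambda$-PIES runs in time $2^{o(\log^2(n/\eps))}$, even for one edge cloud and one service.
\end{theorem}

We will embed a grid of logarithmic side length whose variables have polynomially many values. For $k\ge2$, let
\[
w=2k-1,\qquad p=2kw,\qquad q=9^k .
\]
An \emph{array instance} has variables $\xi_1,\dots,\xi_p\in[q]$. It specifies relations $\cR_2,\dots,\cR_p\subseteq[q]^2$ and a set $I\subseteq[p-w]$. Its constraints are $(\xi_{t-1},\xi_t)\in\cR_t$ for $2\le t\le p$, and $\xi_t=\xi_{t+w}$ for $t\in I$. The next lemma adapts the usual grid reduction~\cite{marx} to this format.

\begin{lemma}
\label{lem:array}
Under ETH, satisfiability of array instances cannot be decided in time $2^{o(k^2)}$.
\end{lemma}

\begin{proof}
Pad a 3-coloring instance to $k^2$ vertices and divide them into blocks $V_0,\dots,V_{k-1}$ of size $k$. Cell $(i,j)$ holds a coloring of $V_i$ and a coloring of $V_j$, so it has $q$ values. Together they must be a proper coloring of $V_i\cup V_j$, and in particular they must coincide if $i=j$. Require cells $(i,j)$ and $(i,j+1)$ to agree in the first component, and cells $(i,j)$ and $(i+1,j)$ to agree in the second. These constraints are satisfiable exactly when the graph is 3-colorable.

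Write $\xi_1,\dots,\xi_p$ row by row in an array with rows $0,\dots,2k-1$ and columns $1-k,\dots,k-1$. Give cell $(i,j)$ the two positions in column $i-j$ and rows $i+j$ and $i+j+1$, and force them to be equal using $I$. Different cells receive disjoint positions. In row $i+j+1$, cell $(i,j)$ is next to both $(i,j+1)$ and $(i+1,j)$, when these exist. The relations $\cR_t$ can therefore express the agreement constraints and the constraint on each cell. Let all other relations be $[q]^2$. The construction takes time $2^{O(k)}$, and (F1) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take an array instance. We may assume that its relations are nonempty, and we set $\cR_1=[q]^2$. Put
\[
\rho=\lambda_2/\lambda_1,\qquad g=4\kappa q,\qquad B=C_3\,pg,
\]
where $C_3$ is a sufficiently large integer constant. For $t=p-iw-j$ with $0\le i<2k$ and $0\le j<w$, define
\[
z_t=2B(\kappa\lambda_1)^{2k}\rho^{\,i}\big(w+j(\rho-1)\big).
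\]
Then $z_1>\dots>z_p>0$ are multiples of $2B$, all are $2^{O(k)}$, and
\begin{equation}
\lambda_1z_t=\lambda_2z_{t+w}\qquad(1\le t\le p-w).
\label{eq:shift}
\end{equation}

\emph{Models.} For $t\in[p]$ and $t\in I$, respectively, create the \emph{clusters}
\begin{align*}
\cA_t&=\{(-z_t-B+\kappa x,\;tg+y):(x,y)\in\cR_t\},\\
\cB_t&=\{(-tg+\kappa x,\;\lambda_1(z_t+B)):x\in[q]\}.
\end{align*}
List them as $\cA_1,\dots,\cA_p$, followed by the $\cB_t$ in decreasing order of $t$. Both coordinates strictly increase from any model of one cluster to any model of a later cluster. A \emph{transversal} is a set with exactly one model from each cluster.

\emph{Links.} A \emph{link} joins a cluster $\cA_s$ to a later cluster whose delays have the form $d+\kappa x$. It has parameters $\lambda\in\Lambda$ and $\beta$. It consists of users with $\lambda_u=\lambda$ at the points
\[
\big(\beta,\;sg+\lambda(d-\beta)+\sigma\big),\qquad\sigma=0,1,\dots,2\kappa q .
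\]
Create the following links:
\begin{enumerate}
\item $\cA_t$ to $\cA_{t+1}$ for $t<p$, with $\lambda=\lambda_1$ and $\beta=d-\kappa q$;
\item $\cA_t$ to $\cB_t$ for $t\in I$, with $\lambda=\lambda_1$ and $\beta=-z_t$;
\item $\cA_{t+w}$ to $\cB_t$ for $t\in I$, with $\lambda=\lambda_2$ and $\beta=-z_{t+w}$.
\end{enumerate}
Since $g$, $B$, and $d-\beta$ are multiples of $\kappa$, all models and users are integer points.

We claim that in any transversal, a user $(\beta,\alpha)$ of a link is best served by one of the two clusters that the link joins. In the first type of link, $tg+q\le\alpha\le tg+3\kappa q$. In the other two types, \eqref{eq:shift} gives $\lambda z_s=\lambda_1z_t$, and so $\alpha=\lambda_1z_t+O(pg)$. Here and below, the constant in $O(pg)$ is independent of $C_3$. In all three types, the models of the earlier cluster therefore have $D\le\beta$ and $A\le\alpha$, and those of the later cluster have $D\ge\beta$ and $A\ge\alpha$. Clusters before the earlier one are worse because of their accuracy. Clusters after the later one are worse because of their delay.

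It remains to consider clusters between $\cA_s$ and $\cB_t$. The two joined clusters give loss $\lambda z_s+O(pg)$. A cluster $\cA_{s'}$ with $s'>s$ has $A=O(pg)$ and $D\ge\beta+B$. A cluster $\cB_{t'}$ with $t'>t$ has $|D|=O(pg)$ and $A\le\lambda_1(z_t-B)$. Either gives loss at least $\lambda z_s+\lambda_1B-O(pg)$. This proves the claim for large $C_3$.

\emph{The loss of a transversal.} Fix a link and put $\mu=\kappa\lambda$. Let $y$ be the accuracy index of the model chosen in its earlier cluster, and let $x$ be the delay index chosen in its later cluster. By the claim, user $\sigma$ has loss
\begin{multline*}
\lambda(d-\beta)+\min\{\sigma-y,\mu x\}\\
=\lambda(d-\beta)+\mu x-(y+\mu x-\sigma)_+ .
\end{multline*}
Since $y+\mu x\le2\kappa q$, twice the sum over $\sigma$ equals
\[
2(2\kappa q+1)\big(\lambda(d-\beta)+\mu x\big)-(y+\mu x)(y+\mu x+1).
\]
Its only mixed term is $-2\mu xy$. It is thus $\mu(x-y)^2$ plus an integer polynomial in $x$ plus an integer polynomial in $y$. Summing over links, we can compute integers $f(m)$ of absolute value $2^{O(k)}$ such that every transversal $S$ satisfies
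\begin{equation}
2\loss(S)=\Phi(S)+\sum_{m\in S}f(m),\quad
\Phi(S)=\sum_{\text{links}}\mu(x-y)^2 .
\label{eq:phi}
\end{equation}
A transversal with $\Phi=0$ exists exactly when the array instance is satisfiable. To see this, read $\xi_t$ as the index $y$ chosen in $\cA_t$. Links of the first type force the index $x$ in $\cA_t$ to be $\xi_{t-1}$, so that $(\xi_{t-1},\xi_t)\in\cR_t$. The other links force the index in $\cB_t$ to equal both $\xi_t$ and $\xi_{t+w}$. Conversely, a satisfying assignment prescribes such a choice in every cluster.

\emph{Forcing a transversal.} For each cluster, add users at the point formed by its largest delay and its smallest accuracy. They have loss $0$ on that cluster and at least $1/\kappa$ on all other models, so~\eqref{eq:phi} remains true. With $2^{O(k)}$ such users per cluster, any set that misses a cluster has larger total loss than every transversal.

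Let $\nu$ be the number of clusters and let $F=\max_m|f(m)|$. Assign storage costs
\[
r_m=r_0-f(m),\qquad r_0=(2\nu+1)F+1 .
\]
A transversal uses at most $\nu(r_0+F)$ storage, whereas any $\nu+1$ models use more. By~\eqref{eq:phi}, every transversal satisfies
\begin{equation}
\Phi(S)=2\loss(S)+r(S)-\nu r_0 .
\label{eq:cancel}
\end{equation}

\emph{The decision procedure.} Use Lemma~\ref{lem:scale} with $1/\eps=8\kappa ZU+1$, so that the scheme returns a set of minimum total loss. Run it for every integer capacity between $\nu(r_0-F)$ and $\nu(r_0+F)$. Accept if some output is a transversal with $\Phi=0$.

Acceptance implies satisfiability. Conversely, suppose $\Phi(S^*)=0$ for a transversal $S^*$, and let $S$ be the output for capacity $r(S^*)$. Then $S$ has at most $\nu$ models. It meets every cluster because $\loss(S)\le\loss(S^*)$. So $S$ is a transversal, and~\eqref{eq:cancel} gives $\Phi(S)\le\Phi(S^*)=0$.

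The input size, $1/\eps$, and the number of runs are all $2^{O(k)}$. The assumed scheme would therefore decide the array instance in time $2^{o(k^2)}$, contrary to Lemma~\ref{lem:array}.
\end{proof}

\section{Efficient Algorithm Design}
\label{sec:algorithm}
We now give the upper bounds. They allow any number of edge clouds and services, arbitrary storage costs, and delays that exceed $\delta_{\max}$.

\begin{theorem}
\label{thm:alg}
For every fixed $\Lambda$, the problem $\Lambda$-PIES has an approximation scheme with running time $2^{O(\eps^{-1}\log(1/\eps))}n^{O(1)}$. The time improves to $2^{O(\log^2(1/\eps))}n^{O(1)}$ if $|\Lambda|=2$, and to $(n/\eps)^{O(1)}$ if $|\Lambda|=1$.
\end{theorem}

\subsection{Staircase Sub-Problem}
Fix integers $N\ge N'\ge1$. A \emph{staircase} $\Gamma$ is a path of unit right steps and unit up steps from $(0,0)$ to $(N,N')$. A \emph{corner} is a point where an up step is followed by a right step.

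In the \emph{staircase problem}, each integer point of the box $[0,N]\times[0,N']$ has a nonnegative price, possibly infinite. Each user lies at an integer point of the box and has a nonincreasing function $\varphi_u$ with nonnegative integer values. The \emph{price} of $\Gamma$ is the sum of the prices of its corners, and its \emph{score} is $\sum_u\varphi_u(\ell_u(\Gamma))$. The task is to find a cheapest staircase for each attainable score.

\begin{lemma}
\label{lem:round}
Finding a $(1-7\eps)$-approximate placement reduces in time $(n/\eps)^{O(1)}$ to $n^{O(1)}$ staircase problems with $N=2\kappa/\eps^2$, $N'=1/\eps$, and $\varphi_u(0)\le3U/\eps$.
\end{lemma}

\begin{proof}
Discard models that do not fit on their own. Let $Q_{\max}\le\OPT$ be the largest remaining $Q(u,m)$. We may assume it is positive. Scores will be measured in units of $\theta=\eps Q_{\max}/U$.

Consider one service. Try every choice of its most accurate stored model $m_a$ and its fastest stored model $m_d$, which may coincide. Put $A^*=A_{m_a}$ and $D^*=D_{m_d}$. Keep only models with $A\le A^*$ and $D\ge D^*$, and consider sets $S$ of such models that contain $m_a$ and $m_d$. If $A^*=0$, it suffices to store $m_d$, and we give this option the score $\sum_u\lfloor Q(u,m_d)/\theta\rfloor$. Assume now that $A^*>0$. By~\eqref{eq:qos},
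\begin{equation}
Q_u(S)=\max\big\{\tfrac12\hat a_u(A^*),\,1-\tfrac12\ell_u(S)\big\}\ge\tfrac12A^*.
\label{eq:setqos}
\end{equation}

\emph{Capping delays.} Put $T=A^*/\eps$ and lower every delay above $\bar D=D^*+2\kappa T$ to $\bar D$. This does not affect a user with $\hat d_u(\bar D)=0$. Any other user satisfies
\[
\lambda_uD^*+2T\le\lambda_u\bar D<1+\delta_u\le2 ,
\]
so $T<1$ and $\hat d_u(D^*)\ge T$. Hence $Q(u,m_d)\ge T/2$. Both before and after capping, $Q_u(S)$ lies between $Q(u,m_d)$ and $Q(u,m_d)+A^*/2$. It therefore changes by at most $\eps Q_u(S)$.

\emph{Rounding.} Move each model and user to a nearest point of the square grid with origin $(D^*,0)$ and mesh $\eps A^*$. Keep the first term in the maximum in~\eqref{eq:setqos} unchanged. Each loss changes by at most $2\eps A^*$, so the QoS changes by at most $\eps A^*\le2\eps Q_u(S)$. The two modifications together have relative error at most $3\eps$.

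In grid units, the models now lie in the required box, with $m_d$ on its left side and $m_a$ on its top side. Move every user outside the box to the nearest point of the box. This lowers its loss at all points of the box by the same amount $b_u\ge0$. Set $b_u=0$ for the other users, and define
\[
\varphi_u(\ell)=\Big\lfloor\theta^{-1}\max\big\{\tfrac12\hat a_u(A^*),\,1-\tfrac12\eps A^*(\ell+b_u)\big\}\Big\rfloor .
\]
Loss $0$ is attained by the point $(0,N')$. A model there would have accuracy $A^*$ and delay $D^*$, so its QoS before rounding would be at most $Q(u,m_a)+Q(u,m_d)\le2Q_{\max}$. Rounding adds at most $\eps A^*\le Q_{\max}$. Hence $\varphi_u(0)\le3U/\eps$.

\emph{Prices.} Pay for $m_a$ and $m_d$ in advance and treat them as free. Price each grid point at the least cost of a model there, or at $\infty$ if there is none. Every point of a staircase is dominated by one of its corners, by $m_d$, or by $m_a$. A staircase of finite price thus gives a set of models with that additional storage and no larger losses. Conversely, the staircase through the undominated points of $S$ has the same losses as $S$ and has all its corners in $S$.

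\emph{Combining services.} Each service now has polynomially many options, including the empty set. Each option has a storage cost and a polynomially bounded integer score. Process the services in turn, keeping the least storage for every total score, and return a feasible choice of largest score. An optimal placement shows that this score is at least $((1-3\eps)\OPT-U\theta)/\theta\ge(1-4\eps)\OPT/\theta$. The output has QoS at least $(1-4\eps)\OPT/(1+3\eps)\ge(1-7\eps)\OPT$.
\end{proof}

\subsection{Chords and Treewidth}
Extend $\Gamma$ by a ray going left from $(0,0)$ and a ray going up from $(N,N')$. Let $\Omega$ be the open region above and to the left of this curve. Its complement consists of the points dominated by the curve. A \emph{$j$-chord} of \emph{level} $\tau$ is a component of the intersection of $\Omega$ with the line $h_j=\tau$.

The height $h_j$ falls along right steps, rises along up steps, and tends to $+\infty$ at both ends of the curve. If a line $h_j=\tau$ contains no integer point, its crossings therefore alternate between right and up steps, starting with a right step. Its chords join each crossing on a right step to the next crossing.

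Call the line $h_j=\tau$ and its chords \emph{marked} if $\tau$ is an odd multiple of $1/(2\kappa)$ in $(-\lambda_jN,N')$. Marked lines contain no integer point, and they meet each ray only within distance $\kappa N$ of the box. Keep $\kappa N$ unit steps of each ray, and number all kept steps $1,\dots,J$ along the curve, where $J=O(N)$.

\begin{lemma}
\label{lem:penalty}
One can assign to every open segment $\chi$ of a marked line an integer penalty $\psi(\chi)\ge0$, independent of $\Gamma$ and computable in polynomial time, such that every staircase has score
\[
\sum_u\varphi_u(0)-\sum_{\text{marked chords }\chi}\psi(\chi).
\]
\end{lemma}

\begin{proof}
Take a user $u$ of class $j$ and a marked level $\tau<h_j(u)$, and put $L=h_j(u)-\tau$. Let $\Sigma_{u,\tau}$ be the part of the line $h_j=\tau$ in the quadrant $\{D\ge\beta_u,A\le\alpha_u\}$. It consists of the points of this quadrant with loss $L$.

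A point $(D,A)$ has loss at most $L$ exactly when it dominates a point of $\Sigma_{u,\tau}$. For the nontrivial direction, pass to $(\max\{D,\beta_u\},\min\{A,\alpha_u\})$, which has the same loss, and move down until the loss is $L$. Since $u$ lies in the box, the two rays offer no smaller loss than their endpoints. It follows that $\ell_u(\Gamma)>L$ exactly when $\Sigma_{u,\tau}\subset\Omega$. In that case $\Sigma_{u,\tau}$ lies in a unique chord.

For a segment $\chi$ of this line, let $\psi(\chi)$ be the sum of
\[
\varphi_u\big(L-\tfrac1{2\kappa}\big)-\varphi_u\big(L+\tfrac1{2\kappa}\big)
\]
over the users of class $j$ with $\tau<h_j(u)$ and $\Sigma_{u,\tau}\subset\chi$. We have $h_j(u)\le N'$ and $\ell_u(\Gamma)\le\ell_u(N,0)=h_j(u)+\lambda_jN$. Thus every odd multiple $L$ of $1/(2\kappa)$ between $0$ and $\ell_u(\Gamma)$ corresponds to a marked level. The terms for $u$ telescope to $\varphi_u(0)-\varphi_u(\ell_u(\Gamma))$.
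\end{proof}

The \emph{chord graph} of $\Gamma$ is a multigraph on the $J$ steps. It has an edge for each pair of consecutive steps and an edge for each marked chord. Its degree is at most $2+c\kappa$. The next lemma is what separates two classes from three.

\begin{lemma}
\label{lem:width}
The chord graph has treewidth at most $2$ if $c=1$, and $O(\log N)$ if $c=2$.
\end{lemma}

\begin{proof}
Chords of one class lie on one side of the curve and do not cross. For $c=1$, the graph is therefore outerplanar.

Let $c=2$ and $\rho=\lambda_2/\lambda_1>1$. From each step, start a zigzag at a point of its middle third that has an irrational coordinate. From a horizontal part of the curve, follow the $2$-chord up and to the right. From a vertical part, follow the $1$-chord down and to the left. Each endpoint has one integer and one irrational coordinate. So every level is irrational, and the two kinds of chord alternate.

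Call the horizontal extent of a chord its \emph{width}. The first chord has horizontal or vertical extent at least $1/3$, and its slope is at most $1$, so its width is at least $1/3$. Suppose a $2$-chord from $P$ to $P'$ is followed by a $1$-chord from $P'$ to $P''$. Between $P$ and $P'$, the curve lies below the $2$-chord, and hence below the shallower line through $P'$. So $P''$ precedes $P$ on the curve. The vertical extent has not decreased, which means that the width has grown by a factor of at least $\rho$. By the symmetric argument, the next $2$-chord ends after $P'$, so its width is no smaller. After $O(\log N)$ chords, the width exceeds $(\kappa+1)N$, and the zigzag has reached a point outside the numbered steps. Stop it there.

The closure of $\Omega$, with a point at infinity added, is a disc. Glue two copies along their boundaries to obtain a sphere. In copy $j$, draw the marked $j$-chords and the $j$-chords of all zigzags. There are no crossings. Contract each numbered step to a vertex, keeping an edge between consecutive steps, and contract the rest of the boundary to one more vertex. The resulting planar graph contains the chord graph, and every vertex is within distance $O(\log N)$ of the added vertex. A planar graph of radius $r$ has treewidth at most $3r+1$~\cite{rs}.
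\end{proof}

\subsection{Dynamic Program}
The chord graph depends on the unknown staircase, so we cannot decompose it in advance. Instead we build the staircase and its decomposition together.

\begin{lemma}
\label{lem:dp}
Given a bound $t\ge1$ on the treewidth of all chord graphs, the staircase problems of Lemma~\ref{lem:round} can be solved in time $N^{O(t)}n^{O(1)}$.
\end{lemma}

\begin{proof}
A \emph{possible step} is a numbered step of some extended staircase. There are $O(N^2)$ of them, and the position of each determines its index in $[J]$. A \emph{tile} consists of a possible step and the following choices of other possible steps:
\begin{itemize}
\item a step that ends where it begins and a step that begins where it ends, omitting the former at index $1$ and the latter at index $J$;
\item for each marked line that it crosses, a partner that crosses the same line. The partner of a right step must be a later up step, and the partner of an up step must be an earlier right step.
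\end{itemize}
Record each choice as a \emph{port}: the unordered pair of steps involved, labeled either by the line or as consecutive. A tile has $O(1)$ ports, so there are $N^{O(1)}$ tiles. If its step is an up step followed by a right step, the tile has the price of that corner. If its step is a right step, the tile has the total penalty of the segments to its partners. All other prices and penalties are $0$.

A \emph{piece} is a set of tiles with distinct indices that satisfies the following rule. Whenever a port of one tile names an index present in the piece, the tile with that index has the same port. A port that names an absent index is \emph{open}. The \emph{signature} of a piece consists of its index set and its open ports. The signatures of two pieces with disjoint index sets determine whether their union is a piece, and they determine its signature. Prices and penalties add.

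A piece with index set $[J]$ describes an extended staircase. On each marked line, its ports match the crossings on right steps bijectively to later crossings on up steps. Since crossings alternate, induction from the left shows that matched crossings are consecutive. The ports thus describe the true chords. The piece has the true price, and its penalty gives the true score by Lemma~\ref{lem:penalty}.

Let $K=(t+1)(2+c\kappa)$. A piece with at most $K$ open ports has an index set made of at most $K+1$ intervals, so such pieces have $N^{O(K)}$ signatures. For each of these signatures and each penalty from $0$ to $\sum_u\varphi_u(0)$, store the cheapest piece found. Start with single tiles. Then, in order of increasing size, try all unions of two stored pieces. This takes time $N^{O(t)}n^{O(1)}$.

To prove optimality, fix any staircase and a rooted binary tree decomposition of its chord graph of width at most $t$. Assign each step to the highest bag that contains it. Working upward, merge the sets formed at the children of a node, and then add the steps assigned to that node one at a time. Every edge leaving a set formed at a node has its outside end in that node's bag. Hence at most $K$ edges leave the set, and the corresponding piece has at most $K$ open ports. By induction along these merges, the table contains a piece with the same signature and penalty and no larger price. At the root, this gives a staircase with the same score and no larger price.
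\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Apply Lemma~\ref{lem:round} to each edge cloud, with $\eps/7$ in place of $\eps$. Then $N=O(\eps^{-2})$ and $N'=O(\eps^{-1})$. For general $\Lambda$, enumerate all $\binom{N+N'}{N'}=2^{O(\eps^{-1}\log(1/\eps))}$ staircases. For one or two classes, combine Lemmas~\ref{lem:width} and~\ref{lem:dp}.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}
For every fixed set of priority classes, the ratio $1-1/e$ for PIES can be improved to $1-\eps$. Under ETH, the cost in $1/\eps$ is polynomial for one class, quasi-polynomial for two, and exponential, up to polylogarithmic factors in the exponent, for three or more. The particular shares affect only the constants. Two questions remain open: whether the two-class lower bound holds with unit storage costs, and which polylogarithmic factor is correct for three classes.

\end{document}
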